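\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\wh}{\widehat w}
\newcommand{\yh}{\widehat y}

\title{Two volume samples suffice: linear regression with\\
a constant number of responses per new feature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner must fit a linear model to $n$ known points whose responses
are arbitrary, hidden and costly. The features arrive one at a time,
and after each arrival the expected square loss must be within a factor
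$1+\epsilon$ of the current optimum. The known methods that can reuse
earlier responses need order $d\log d$ of them for $d$ features. The
known methods that need only $O(d)$ start over when the model changes.
We show that $1/\epsilon+\ln(1/\epsilon)+12$ responses per feature
suffice, with an estimator that is unbiased at every step. The leading
term is optimal even for a learner who knows all features in advance.
The same number of new responses, in expectation, pays for inserting or
deleting a point, or for any other rank-one change of the data.

The main step is a general theorem about pairs of samples. If the
inverse Gram matrix of a random design is bounded \emph{on average},
then two independent copies of the design can be pooled into an
estimator with a constant-factor guarantee for worst-case responses. One
copy can be worse by a factor of order $d$, whatever estimator is used.
The same method shows that a second size $d$ volume sample lowers the
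classical loss factor $d+1$ to $O(\log^2 d)$.
\end{abstract}

\section{Introduction}

Place $d+1$ points at the corners of a regular simplex centered at the
origin of $\R^d$, and give each the response $1$. A volume sample of
size $d$ omits one random corner. The linear function through the other
$d$ corners has $d+1$ times the optimal square loss. Averaging two such
solutions only lowers the factor to $1+d/2$. Adding uniformly random
corners does little better, because it takes about $d\ln d$ draws to
make the chance of missing the last corner small enough. Two independent
volume samples, however, omit the \emph{same} corner with probability
only $1/(d+1)$. Least squares on their union therefore has expected loss
below twice the optimum.

We will show that a second independent sample has a similar effect on
every matrix, and we will use this to maintain a near-optimal set of
responses while the model changes. Throughout, $X\in\R^{n\times d}$ has
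rows $x_i^\top$, the vector $y\in\R^n$ holds the hidden responses, and
$L(w)=\|Xw-y\|^2$ has minimizer $w^*$ and minimum $L^*$. We make no
assumption on $y$.

\paragraph{Pooling two samples}
A random design assigns weights to the rows. We collect them in a matrix
$W$. The usual analysis of weighted least squares needs the smallest
eigenvalue of $X^\top WX$ to be large with high probability, and this is
where the factor $\log d$ enters. Volume sampling gives different
information, namely a bound on the \emph{mean} of the inverse. We prove
that this is enough once the design is drawn twice:
\[
\E[W]\preceq\beta I\ \text{ and }\
\E[(X^\top WX)^{-1}]\preceq\alpha\,(X^\top X)^{-1}
\quad\Longrightarrow\quad
\E[L(\wh)]\le\big(1+(1+\delta)\alpha\beta\big)L^*.
\]
Here $\delta>0$ is arbitrary, and $\wh$ is a matrix-weighted mean of the
two weighted least squares solutions. For example, two leveraged volume
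samples of size $2d$ give the factor $3$ on every matrix. One leveraged
volume sample of size $4d$ can force the factor $1+e^{-3}d$ on every
estimator.

\paragraph{A constant number of responses per feature}
Our main result, Theorem~\ref{t:main}, concerns a sequence of matrices
that is fixed in advance but revealed one at a time. Let
$0<\epsilon\le1$ and
\[
\kappa=\big\lceil 1/\epsilon+\ln(1/\epsilon)\big\rceil+11.
\]
When features are added one by one, the learner has requested at most
$\kappa d$ responses in total by the time it has seen $d$ features. For
every $d$, its estimator satisfies
\[
\E[\wh]=w^*\qquad\text{and}\qquad \E[L(\wh)]\le(1+\epsilon)L^*.
\]
About $d/\epsilon$ responses are necessary for a single matrix known in
advance. So, to first order in $1/\epsilon$, solving all the nested
problems without lookahead costs no more than solving the last one. An
arbitrary rank-one change costs at most $\kappa$ new responses in
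expectation. When points arrive in a stream, each response is requested
on arrival or never, with probability at most $\kappa$ times the current
leverage score of the point.

\paragraph{Independent volume samples of size $d$}
\citet{DW} average the solutions from $k$ independent size $d$ volume
samples, and need $k=d/\epsilon$ for the factor $1+\epsilon$. We show
that almost all of this cost is due to the averaging. With the same
samples, $k=2$ gives the factor $O(\log^2d)$, and
$k=1/\epsilon+\ln(1/\epsilon)+O(\log\log d)$ gives an unbiased estimator
with factor $1+\epsilon$.

\paragraph{Algorithms}
All our procedures run in polynomial time. Updating one volume sample
takes $O(n^3)$ operations. The pooling weights come from a stochastic
optimization that uses no responses. Our bound on its running time is a
polynomial of high degree, and we do not claim that it is practical.

\paragraph{Related work}
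\citet{DW} proved that $d$ volume sampled responses give an unbiased
estimator with loss factor $d+1$, and asked whether some version of
volume sampling attains a constant factor with $O(d)$ responses.
Leveraged volume sampling adds i.i.d.\ leverage score samples to one
volume sample. It gives an unbiased estimator with factor $1+\epsilon$
from $O(d\log d+d/\epsilon)$ responses \citep{DWH18,DWH22}.
Proposition~\ref{p:one} shows that the logarithm is inherent in that
design. \citet{DCMW} study the relation between statistical and
worst-case design criteria. Theorem~\ref{t:pool} is a general reduction
from the second kind to the first.

For a fixed matrix, \citet{CP} obtain the factor $1+\epsilon$ from
$O(d/\epsilon)$ responses by randomizing the sparsifier of \citet{BSS}.
\citet{DC} sharpen this, and point out that their procedure is not
hierarchical. These estimators are biased, but a correction step as in
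Lemma~\ref{l:refine} removes the bias. We therefore do not regard the
case of a fixed matrix as our contribution. If future features are known,
one can also sparsify at dimensions $1,2,4,\dots$ and lose only a
constant factor. The difficulty is to proceed without lookahead. The
sequential schemes of \citet{ABC} and \citet{Mig} do this with
independent draws, and use order $d\log d$ responses. For points arriving
in a stream, the methods of \citet{CMP} and \citet{CLS} oversample the
online leverage scores by logarithmic factors.

Several of our tools are known. The pooling formula is the covariance
intersection rule of \citet{JU}. Lemma~\ref{l:trace} is a case of the
comparison between maximal and standard quantum $f$-divergences
\citep{Mat,HM}, and we include a short proof. Repeated Monte Carlo
correction of a residual is used by \citet{WW} and \citet{Kri}. That
volume samples of nested subspaces can themselves be nested is a theorem
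of \citet{Ly03}, building on \citet{FM}. \citet{SU} apply it to Gaussian
elimination.

\paragraph{Outline of the paper}
Section~\ref{s:pool} proves the pooling theorem. Section~\ref{s:two}
applies it to volume sampling, gives lower bounds, and improves a
constant factor to $1+\epsilon$. Section~\ref{s:dyn} treats changing
features and points. Section~\ref{s:alg} gives the algorithms, and
Section~\ref{s:conc} lists open questions.

\section{Pooling two independent samples}\label{s:pool}

The predictions $Xw$ and the sampling distributions below depend only on
the column span $V$ of $X$. Unless stated otherwise we therefore assume
$X^\top X=I$. With the residual $r=y-Xw^*$ we have
\begin{equation}\label{e:pyth}
L(w)=L^*+\|w-w^*\|^2,\qquad L^*=\|r\|^2 .
\end{equation}
A $d\times n$ matrix $A$ is a \emph{left inverse} if $AX=I$. The
estimator $Ay$ then has error $Ay-w^*=Ar$. Hence
$\E[A^\top A]\preceq KI$ implies $\E[L(Ay)]\le(1+K)L^*$ for every $y$.

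\subsection{Volume sampling}

A \emph{volume sample} of $V$ is a random set $S\subseteq\{1..n\}$ of
size $d$ with law $\mu_V(S)=\det(X_S)^2$, where $X_S$ consists of the
rows in $S$. The leverage scores $l_i=\|x_i\|^2$ are the diagonal entries
of the projection onto $V$. They sum to $d$, and they do not decrease
when $V$ is enlarged. Let $I_S$ be the diagonal projection onto the
coordinates in $S$. Then $(I_SX)^+$ is the left inverse that interpolates
the responses in $S$. We use four known facts.
\begin{enumerate}
\item[(V1)] The indicators of the events $i\in S$ have means $l_i$ and
covariances $l_i\mathbf 1_{i=j}-(x_i^\top x_j)^2$. This is because
$\mu_V$ is determinantal with kernel $XX^\top$ \citep{Ly03}.
\item[(V2)] For any $X$ of full column rank, $\E[(I_SX)^+]=X^+$ and
$\E\|(I_SX)^+\|_F^2\le(n-d+1)\|X^+\|_F^2$ \citep{DW}.
\item[(V3)] $\E[L((I_SX)^+y)]\le(d+1)L^*$ for every $y$ \citep{DW}.
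\item[(V4)] If $U\subseteq V$, then $S\sim\mu_U$ and $T\sim\mu_V$ can be
coupled so that $S\subseteq T$ \citep[see][Theorem~2.7]{Ly14}.
\end{enumerate}

\subsection{The pooled estimator}

Let $A_1,A_2$ be left inverses, and let $\Sigma\succ0$ be an $n\times n$
matrix. If $r$ were random with covariance $\Sigma$, then the error of
$A_jy$ would have covariance $C_j=A_j\Sigma A_j^\top\succ0$. We weight
the two estimators by the inverses of these matrices:
\begin{equation}\label{e:pooled}
H=(C_1^{-1}+C_2^{-1})^{-1},\qquad
A_\Sigma=HC_1^{-1}A_1+HC_2^{-1}A_2 .
\end{equation}
The matrix $A_\Sigma$ is again a left inverse, and it uses only the
responses that $A_1$ or $A_2$ uses. The matrix $\Sigma$ is only a
parameter of the estimator. The responses remain fixed and arbitrary.

\begin{theorem}\label{t:pool}
Let $W\succeq0$ be a random $n\times n$ matrix with finitely many values,
such that $Z=X^\top WX$ is always invertible and
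\[
\E[Z^{-1}]\preceq\alpha I,\qquad \E[W]\preceq\beta I .
\]
Let $A_1,A_2$ be independent copies of $A=Z^{-1}X^\top W$. For every
$\delta>0$ there is a matrix $\Sigma\succ0$, depending only on $X$,
$\delta$ and the law of $W$, such that for all $y$,
\[
\E[L(A_\Sigma y)]\le\big(1+(1+\delta)\alpha\beta\big)L^* .
\]
\end{theorem}

For one copy, the natural estimate is
$\|Ar\|^2\le\|Z^{-1}\|\,r^\top Wr$. The theorem replaces the random norm
$\|Z^{-1}\|$ by the norm of the mean of $Z^{-1}$. A sample may thus have
badly determined directions, as long as no fixed direction is bad often.
An independent sample is then unlikely to be bad in the same directions.
The two sets of directions need not be aligned with any common basis, and
the next lemma shows that only their pairwise overlaps matter.

\begin{lemma}\label{l:trace}
Let $C_1,C_2\succ0$ have orthonormal eigenvectors $u_a$ and $v_b$, with
eigenvalues $c_a$ and $c'_b$. Then $H=(C_1^{-1}+C_2^{-1})^{-1}$ satisfies
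\[
\tr H\;\le\;\sum_{a,b}\frac{c_ac'_b}{c_a+c'_b}\,(u_a^\top v_b)^2
\;\le\;\tfrac12\tr\big(C_1^{1/2}C_2^{1/2}\big).
\]
\end{lemma}
\begin{proof}
Diagonalize $C_1$ and $C_2$ simultaneously by a congruence. This gives a
basis of unit vectors $z_i$, in general not orthogonal, and numbers
$p_i,q_i>0$ with
\[
C_1=\sum_ip_iz_iz_i^\top,\qquad C_2=\sum_iq_iz_iz_i^\top,\qquad
H=\sum_i\frac{p_iq_i}{p_i+q_i}\,z_iz_i^\top .
\]
For a $d\times d$ matrix $M$ define
$\Phi(M)=\tr(M^\top C_1M)+\tr\big((I-M)C_2(I-M)^\top\big)$. Note that the
transposes are on opposite sides in the two terms. With
$s_i=z_i^\top Mz_i$,
\[
\Phi(M)=\sum_i\Big(p_i\|M^\top z_i\|^2+q_i\|(I-M)z_i\|^2\Big)
\ge\sum_i\Big(p_is_i^2+q_i(1-s_i)^2\Big)\ge\tr H .
\]
On the other hand, with $m_{ab}=u_a^\top Mv_b$,
\[
\Phi(M)=\sum_{a,b}\Big(c_am_{ab}^2+c'_b(u_a^\top v_b-m_{ab})^2\Big).
\]
The numbers $m_{ab}$ can be chosen freely. The choice
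$m_{ab}=\frac{c'_b}{c_a+c'_b}u_a^\top v_b$ gives the first inequality.
The second follows from $2cc'/(c+c')\le\sqrt{cc'}$.
\end{proof}

The second lemma passes from random residuals to fixed ones, by choosing
a least favorable $\Sigma$.

\begin{lemma}\label{l:prior}
Let $A_1,A_2$ be random left inverses with finitely many values. Suppose
that $2\,\E[\tr H]\le K\tr\Sigma$ for every $\Sigma\succ0$. Then for
every $\delta>0$ there is a $\Sigma\succ0$ with
$\E[A_\Sigma^\top A_\Sigma]\preceq(1+\delta)KI$.
\end{lemma}
\begin{proof}
Put $M_j=HC_j^{-1}A_j$, so that $A_\Sigma=M_1+M_2$. Differentiating
\eqref{e:pooled} gives $dH=\sum_jM_j\,d\Sigma\,M_j^\top$. So the gradient
of $2\tr H$ with respect to $\Sigma$ is
$G_\Sigma=2(M_1^\top M_1+M_2^\top M_2)$. It satisfies
\begin{equation}\label{e:G}
A_\Sigma^\top A_\Sigma\preceq G_\Sigma,\qquad
\tr(\Sigma G_\Sigma)=2\tr\big(H(C_1^{-1}+C_2^{-1})H\big)=2\tr H .
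\end{equation}
Let $\mathcal D=\{\Gamma\succeq0:\tr\Gamma=1\}$. Choose
$\Gamma\in\mathcal D$ so that $\Sigma=\Gamma+\frac\delta nI$ maximizes
the smooth function $2\,\E[\tr H]$. For every unit vector $u$, the
derivative in the direction $uu^\top-\Gamma$ is at most zero. Therefore
\[
u^\top\E[G_\Sigma]u\le\tr(\Gamma\,\E[G_\Sigma])
\le\tr(\Sigma\,\E[G_\Sigma])=2\,\E[\tr H]\le(1+\delta)K.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:pool}]
Fix $\Sigma\succ0$. Let $C=A\Sigma A^\top$ and $D=\E[C^{1/2}]$. By
Lemma~\ref{l:trace} and independence,
\[
2\,\E[\tr H]\le\tr\big(\E[C_1^{1/2}]\,\E[C_2^{1/2}]\big)=\|D\|_F^2 .
\]
The matrix $W^{1/2}XZ^{-1}X^\top W^{1/2}$ is an orthogonal projection.
Hence $A^\top ZA\preceq W$, and so $\tr(ZC)\le\tr(\Sigma W)$. Since $D$
is not random, the Cauchy--Schwarz inequality gives
\begin{align*}
\|D\|_F^2&=\E\tr\big(DZ^{-1/2}\cdot Z^{1/2}C^{1/2}\big)\\
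&\le\sqrt{\tr(D\,\E[Z^{-1}]\,D)}\;\sqrt{\E\tr(ZC)}
\;\le\;\sqrt\alpha\,\|D\|_F\,\sqrt{\beta\tr\Sigma}.
\end{align*}
Thus $\|D\|_F^2\le\alpha\beta\tr\Sigma$, and Lemma~\ref{l:prior} applies
with $K=\alpha\beta$.
\end{proof}

\section{Linear regression with two volume samples}\label{s:two}

A \emph{leveraged volume sample} of size $s\ge d$ consists of a volume
sample and $s-d$ independent draws with probabilities $l_i/d$. Each
occurrence of row $i$ has weight $d/(sl_i)$. This design has $\beta=1$ by
(V1), and $\alpha=s/(s-d+1)$ by \citet{DWH18,DWH22}. For $s=2d$ we have
$\alpha\beta<2$, so Theorem~\ref{t:pool} gives the factor $3$ quoted in
the introduction.

The following variant is easier to update. Let $0<p\le1$. Draw a volume
sample $S$. Independently, form a set $B$ by including each $i$
independently with probability $pl_i$. We call $T=S\cup B$ a
\emph{$p$-augmented volume sample}, and give it the weights
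$W_T=\sum_{i\in T}e_ie_i^\top/l_i$. Rows with $l_i=0$ are never chosen.
Designs of this form appear in \citet{NST} and \citet{DLM}.

\begin{theorem}\label{t:aug}
A $p$-augmented volume sample satisfies the hypotheses of
Theorem~\ref{t:pool} with $\alpha=1/p$ and $\beta=1+p$. Hence, for every
$\delta>0$, two independent copies can be pooled so that
$\E[L(\wh)]\le(2+1/p+\delta)L^*$ for all $y$. They use at most $2(1+p)d$
responses in expectation.
\end{theorem}

Without the augmentation, $\alpha\beta$ can be of order $d$. The first
inequality of Lemma~\ref{l:trace} still gives a strong bound.

\begin{theorem}\label{t:plain}
Let $S_1,S_2$ be independent volume samples, and $A_j=(I_{S_j}X)^+$.
There is a matrix $\Sigma\succ0$, depending only on $X$, such that for
all $y$,
\[
\E[L(A_\Sigma y)]\le\big(1+16(1+\ln d)^2\big)L^* .
\]
\end{theorem}

We first give two lower bounds, and then prove both theorems in
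Section~\ref{s:proofs}.

\subsection{Lower bounds}

No choice of estimator can make up for the second volume sample.

\begin{proposition}\label{p:one}
Let the rows of $X$ be the $d+1$ corners of a centered regular simplex.
Suppose that an estimator sees only the responses of one leveraged volume
sample of size $s$, and has $\E[L(\wh)]\le(1+K)L^*$ for all $y$. Then
$K\ge d\,e^{-(s-d)/d}$.
\end{proposition}
\begin{proof}
The corner omitted by the volume sample is also missed by the other draws
with probability $q=(1+1/d)^{-(s-d)}\ge e^{-(s-d)/d}$. On this event the
estimator must interpolate the $d$ responses it sees, because they extend
to a vector $y$ with $L^*=0$. Now let all responses be $1$. Then $w^*=0$
and $L^*=d+1$. The corners sum to zero, so the interpolant predicts $-d$
at the omitted corner and has loss $(d+1)L^*$. Hence
$\E[L(\wh)]\ge(1+dq)L^*$.
\end{proof}

The next bound is standard; compare \citet{CP} and \citet{DCMW}. We
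include it to fix the leading constant.

\begin{proposition}\label{p:lower}
Let the rows of $X$ be $N$ copies of each standard basis vector of
$\R^d$. Suppose that a learner requests at most $s<N$ responses, possibly
adaptively, and has $\E[L(\wh)]\le(1+\epsilon)L^*$ for all $y$. Then
$s\ge(1-s/N)^2\,d/\epsilon$.
\end{proposition}
\begin{proof}
Draw $y=Xw+\xi$, with $w\sim\mathcal N(0,\tau^2I)$ and
$\xi\sim\mathcal N(0,I)$ independent. Then $\E[L^*]\le dN$ and
$L(\wh)-L^*=N\|\wh-w^*\|^2$, where $w_j^*$ is the mean response in group
$j$. Condition on everything the learner has seen, and let $s_j$ of these
responses lie in group $j$. Then $w_j$ has variance $1/(s_j+\tau^{-2})$,
so $w_j^*$ has variance at least $(1-s/N)^2/(s_j+\tau^{-2})$. Summing
over $j$ and using convexity,
$\epsilon\,dN\ge N(1-s/N)^2d^2/(s+d\tau^{-2})$. Let $\tau\to\infty$.
\end{proof}

\subsection{Proofs of Theorems \ref{t:aug} and \ref{t:plain}}
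\label{s:proofs}

\begin{proof}[Proof of Theorem~\ref{t:aug}]
We have $\Pr(i\in T)\le(1+p)l_i$, which gives $\beta$. For fixed sets
$S_0\subseteq T_0$ of rows with positive leverage, where $|S_0|=d$,
\begin{equation}\label{e:joint}
\Pr(S=S_0,\,T=T_0)=\Pr(B=T_0)\,
\frac{\det(X_{S_0})^2}{\prod_{i\in S_0}pl_i}.
\end{equation}
Write $Z_T=X^\top W_TX$. Summing over $S_0$ with the Cauchy--Binet
formula gives $\Pr(T=T_0)=p^{-d}\det(Z_{T_0})\Pr(B=T_0)$. The adjugate of
a positive semidefinite matrix is positive semidefinite. So for each unit
vector $v$,
\[
\E[v^\top Z_T^{-1}v]\le p^{-d}\,\E[v^\top\adj(Z_B)v]
=p^{-d}\,\E[\det(Y^\top W_BY)].
\]
Here $Y=XQ$, and the columns of $Q$ are an orthonormal basis of
$v^\perp$. On the nonzero rows of $X$, the diagonal entries of $W_B$ are
independent with mean $p$. By Cauchy--Binet the last expectation is
$p^{d-1}\det(Y^\top Y)=p^{d-1}$. This gives $\alpha=1/p$.
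\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:plain}]
Fix $\Sigma\succ0$ with trace $1$, eigenvalues $\sigma_b$ and orthonormal
eigenvectors $z_b$. Let $A=(I_SX)^+$ and $C=A\Sigma A^\top$. For $t>0$
put $f_t(c)=c/(c+t)$ and $F_t=\E[f_t(C)]$. If $c\le c'$, then
\[
\frac{cc'}{c+c'}\le c=\int_0^\infty f_t(c)^2\,dt
\le\int_0^\infty f_t(c)f_t(c')\,dt .
\]
By Lemma~\ref{l:trace} and independence,
\begin{equation}\label{e:int}
\E[\tr H]\le\int_0^\infty\tr(F_t^2)\,dt .
\end{equation}

We bound the eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ of $F_t$ for a
fixed $t$. After rotating the columns of $X$, we may assume that $F_t$ is
diagonal with these entries in this order. Let $I\subseteq\{1..d\}$ and
$J\subseteq\{1..n\}$ have the same size. Let $m_{IJ}$ be the determinant
of the matrix with entries $e_a^\top Az_b$, for $a\in I$ and $b\in J$. By
Cramer's rule, $m_{IJ}=\pm\det(X'_S)/\det(X_S)$, where $X'$ is $X$ with
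the columns in $I$ replaced by the vectors $z_b$, $b\in J$. The columns
of $X'$ are unit vectors. So Cauchy--Binet and Hadamard's inequality give
\[
\E[m_{IJ}^2]\le\det(X'^\top X')\le1 .
\]
Sets of size one show that $\E[C_{aa}]\le1$. Since
$f_t(c)\le\min(1,c/t)$, every $\lambda_k$ is at most $\min(1,1/t)$.

Next let $C_{[k]}$ be the leading $k\times k$ block of $C$. Expanding in
principal minors,
\[
\E\det(I+C_{[k]}/t)
=\sum_{j\ge0}t^{-j}\!\!
\sum_{\substack{I\subseteq\{1..k\},\;J\\|I|=|J|=j}}\!\!
\E[m_{IJ}^2]\prod_{b\in J}\sigma_b
\le\sum_{j\ge0}\frac{(k/t)^j}{(j!)^2}\le e^{2\sqrt{k/t}} .
\]
For a unit vector $u$, concavity gives
$u^\top f_t(C)u\le f_t(u^\top Cu)\le\ln(1+u^\top Cu/t)$. Sum this over an
orthonormal eigenbasis of $C_{[k]}$, padded with zeros, and take
expectations. By Jensen's inequality,
\[
k\lambda_k\le\lambda_1+\dots+\lambda_k
\le\E\ln\det(I+C_{[k]}/t)\le2\sqrt{k/t}.
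\]
Thus $\lambda_k^2\le\min\big(1,\,4/(kt),\,1/t^2\big)$ for every $t$. Use
these three bounds on $(0,1/k)$, $(1/k,k)$ and $(k,\infty)$,
respectively. Then \eqref{e:int} gives
\[
2\,\E[\tr H]\le2\sum_{k=1}^d\frac{2+8\ln k}{k}
\le(4+16\ln d)(1+\ln d)<16(1+\ln d)^2 .
\]
Since $H$ is homogeneous in $\Sigma$, Lemma~\ref{l:prior} with a small
$\delta$ completes the proof.
\end{proof}

\subsection{From a constant factor to $1+\epsilon$}

The pooled estimator may be biased. Further volume samples remove the
bias and reduce the loss at the optimal rate.

\begin{lemma}\label{l:refine}
Let $0<\epsilon\le1$ and $m=\lceil1/\epsilon+\ln(1/\epsilon)\rceil+7$.
Let $w_0$ be an estimator with $\E[L(w_0)]\le6L^*$. From $w_0$ and the
responses of $m$ further independent volume samples, one can compute
$\wh$ with $\E[\wh]=w^*$ and $\E[L(\wh)]\le(1+\epsilon)L^*$. If $6$ is
replaced by $R>6$, then $m+O(\log R)$ samples suffice.
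\end{lemma}
\begin{proof}
For a vector $w$ and a volume sample $S$, let
\[
g_S(w)=w+\sum_{i\in S}h_i,\qquad h_i=\frac{y_i-x_i^\top w}{l_i}\,x_i ,
\]
where we set $h_i=0$ if $l_i=0$. By (V1), $\E[g_S(w)]=X^\top y=w^*$. The
matrix with entries $(x_i^\top x_j)^2$ is positive semidefinite, so
\begin{equation}\label{e:step}
\E\|g_S(w)-w^*\|^2
=\sum_il_i\|h_i\|^2-\sum_{i,j}(x_i^\top x_j)^2\,h_i^\top h_j\le L(w).
\end{equation}
Call the samples $S_1,\dots,S_m$. Set $w_1=g_{S_1}(w_0)$, $a_1=1/6$, and
\[
w_{j+1}=\frac{(1+a_j)\,w_j+g_{S_{j+1}}(w_j)}{2+a_j},\qquad
a_{j+1}=a_j+\frac{a_j}{1+a_j}.
\]
Every $w_j$ with $j\ge1$ is unbiased. We claim that
$\E\|w_j-w^*\|^2\le L^*/a_j$. For $j=1$ this is \eqref{e:step}. Given
$w_j$, the vector $g_{S_{j+1}}(w_j)-w^*$ has mean zero. So by
\eqref{e:pyth} and \eqref{e:step},
\[
\E\|w_{j+1}-w^*\|^2\le
\frac{(1+a_j)^2/a_j+(1+1/a_j)}{(2+a_j)^2}\,L^*=\frac{L^*}{a_{j+1}} .
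\]

It remains to show that $a_m\ge1/\epsilon$, so that $\wh=w_m$ works. Each
increment of $a_j$ is at least $1/7$, so $a_j\ge j/7$. Let
$\phi(a)=a+\ln a$ and $u_j=1/(1+a_j)$. Then
\[
\phi(a_{j+1})-\phi(a_j)=1-u_j+\ln(1+u_j)\ge1-\frac{u_j^2}2,
\qquad
\sum_{j\ge1}u_j^2\le\int_0^\infty\frac{dx}{(1+x/7)^2}=7 .
\]
Since $\phi(1/6)>-2$, we get $\phi(a_m)\ge m-7\ge\phi(1/\epsilon)$, and
$\phi$ is increasing. For general $R$, start from $a_1=1/R$. While
$a_j<1/6$ we have $a_{j+1}\ge\frac32a_j$, so $O(\log R)$ extra steps
reach $1/6$.
\end{proof}

Together with Theorem~\ref{t:plain}, this gives the following.

\begin{corollary}\label{c:plain}
For $0<\epsilon\le1$, the responses of
$k=1/\epsilon+\ln(1/\epsilon)+O(\log\log(d+2))$ independent size $d$
volume samples determine an unbiased estimator with
$\E[L(\wh)]\le(1+\epsilon)L^*$ for all $y$.
\end{corollary}

\section{Regression with changing features and points}\label{s:dyn}

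Let $X_1,X_2,\dots$ be arbitrary matrices with $n$ rows. Let $V_t$ be the
column span of $X_t$, with $V_0=\{0\}$, and let $P_t$ be the orthogonal
projection onto $V_t$. Put
\[
d_t=\dim V_t,\qquad \Delta_t=\dim(V_{t-1}+V_t)-d_{t-1}.
\]
Adding a feature, or making any rank-one change, gives $\Delta_t\le1$.
Removing a feature gives $\Delta_t=0$. A point that is absent at step $t$
is represented by a zero row, and its response is read as zero in the
loss at that step. Inserting or deleting a point is then a rank-one
change.

At step $t$ the learner sees $X_t$, may request new responses, and
outputs predictions $\yh_t\in V_t$. It knows nothing about later
matrices. We assume that the sequence does not depend on the learner's
random choices.

\begin{theorem}\label{t:main}
Let $0<\epsilon\le1$ and
$\kappa=\lceil1/\epsilon+\ln(1/\epsilon)\rceil+11$. There is a randomized
learner, using polynomial time per step, whose requests do not depend on
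$y$ and for which the following hold at every step $t$.
\begin{enumerate}
\item[(a)] The output $\yh_t$ depends on at most $\kappa d_t$ responses.
For all $y\in\R^n$,
\[
\E[\yh_t]=P_ty,\qquad
\E\|\yh_t-y\|^2\le(1+\epsilon)\,\|P_ty-y\|^2 .
\]
\item[(b)] The expected number of responses requested at step $t$ is at
most $\kappa\Delta_t$.
\item[(c)] If step $t$ inserts the point $i$, then no response other than
$y_i$ is requested. The probability of requesting $y_i$ is at most
$\kappa\,(P_t)_{ii}$.
\end{enumerate}
Moreover, suppose that $V_1\subseteq V_2\subseteq\cdots$. By postponing
some requests, the learner can produce the same outputs while making at
most $\kappa d_t$ requests in total during steps $1,\dots,t$, for every
$t$ and with probability one.
\end{theorem}

By Proposition~\ref{p:lower} with $N\to\infty$, the number $\kappa$ in
the last statement cannot be replaced by anything below $1/\epsilon$.
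This holds even for biased learners that know the whole sequence and
choose their requests adaptively.

To illustrate (c), let points arrive one at a time, with $x_t$ at step
$t$, and let $X_t$ have full column rank from step $t_0$ on. For $t>t_0$
we have $(P_t)_{tt}=1-\det(X_{t-1}^\top X_{t-1})/\det(X_t^\top X_t)$. The
expected number of requests after step $t_0$ is therefore at most
\[
\kappa\,\ln\frac{\det(X_n^\top X_n)}{\det(X_{t_0}^\top X_{t_0})}.
\]

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $m=\kappa-4$, as in Lemma~\ref{l:refine}. Write
$l_{t,i}=(P_t)_{ii}$ and $V_t^+=V_{t-1}+V_t$. The running time is treated
in Section~\ref{s:alg}.

\emph{The samples.} The learner keeps $m+2$ sets $S^1,\dots,S^{m+2}$,
which start empty and are updated independently. At step $t$ it first
extends each set to a volume sample of $V_t^+$, using the conditional law
in the coupling (V4) for $V_{t-1}\subseteq V_t^+$. It then shrinks the
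result to a volume sample of $V_t$, using the coupling for
$V_t\subseteq V_t^+$. By induction, after step $t$ the sets are
independent volume samples of $V_t$.

The learner also draws two independent uniform numbers
$\omega_i^1,\omega_i^2\in[0,1]$ for each point, once and for all. It sets
$B^j=\{i:\omega_i^j<l_{t,i}/2\}$. Then $S^1\cup B^1$ and $S^2\cup B^2$
are independent $\frac12$-augmented volume samples of $V_t$. At the end
of the step, the learner requests the missing responses of all the sets
$S^j$ and $B^j$.

\emph{Proof of (a).} We may assume $d=d_t\ge1$. Let $X$ be an orthonormal
basis of $V_t$. By Theorem~\ref{t:aug} with $p=1/2$, the two augmented
samples have a pooled estimator with $\E\|A_\Sigma y-w^*\|^2\le4L^*$.
Define
\[
w_0=\begin{cases}
A_\Sigma y&\text{if }|B^1|+|B^2|\le2d,\\
(I_{S^1}X)^+y&\text{otherwise.}
\end{cases}
\]
The count $|B^1|+|B^2|$ has mean $d$ and variance at most $d$. By
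Chebyshev's inequality the second case has probability at most $1/d$, and
this event is independent of $S^1$. So by (V3),
\[
\E\|w_0-w^*\|^2\le4L^*+\tfrac1d\cdot dL^*=5L^* .
\]
Thus $\E[L(w_0)]\le6L^*$. Apply Lemma~\ref{l:refine} with the samples
$S^3,\dots,S^{m+2}$, and output $\yh_t=X\wh$. This uses at most
$(m+2)d+2d=\kappa d$ responses.

\emph{Proof of (b).} Each $S^j$ gains exactly $\Delta_t$ elements when it
is extended, and none when it shrinks. Let $l_i^+$ be the leverage scores
of $V_t^+$. They dominate both $l_{t-1,i}$ and $l_{t,i}$. So the expected
number of indices entering $B^1$ or $B^2$ is at most
\[
\sum_i\max(l_{t,i}-l_{t-1,i},\,0)\le\sum_i(l_i^+-l_{t-1,i})=\Delta_t .
\]
The total is at most $(m+3)\Delta_t$.

\emph{Proof of (c).} Suppose that row $i$ changes from zero to a nonzero
vector. Then $e_i\perp V_{t-1}$ and $V_t^+=V_{t-1}\oplus\R e_i$. Every
volume sample of $V_t^+$ contains $i$, so each extension adds exactly
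$i$. For $k\ne i$ we have $l_{t,k}\le l_k^+=l_{t-1,k}$, so no other index
enters $B^1$ or $B^2$. By (V1) and a union bound, $i$ ends the step in
one of the sets with probability at most $(m+3)\,l_{t,i}$.

\emph{Increasing subspaces.} Now $V_t^+=V_t$, and all the sets only grow.
The sets $S^j$ account for at most $(m+2)d_t$ requests. Request the
responses of $B^1\cup B^2$ only at steps $s$ at which
$|B^1|+|B^2|\le2d_s$. These are the only steps at which they are used. If
$s\le t$ is the last such step, then at most $2d_s\le2d_t$ of them have
been requested.
\end{proof}

The bound in (b) is in expectation only because of the sets $B^j$. If all
ranks are at most a known $d$, the learner can instead keep just the $k$
volume samples of Corollary~\ref{c:plain}. It then obtains (a) with $k$
in place of $\kappa$, and never requests more than $k\Delta_t$ responses
at step $t$.

\section{Efficient algorithms}\label{s:alg}

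Two steps of the learner were not explicit: the coupling (V4) and the
choice of $\Sigma$. We work in exact real arithmetic, with symmetric
eigendecomposition available as a polynomial time primitive.

\subsection{Updating a volume sample}

The following procedure can be viewed as a constructive form of the
induction of \citet{FM}.

\begin{lemma}\label{l:couple}
For $U\subseteq V\subseteq\R^n$ there is a coupling as in (V4) in which
either set can be drawn, given the other, in $O(n^3)$ operations.
\end{lemma}
\begin{proof}
A \emph{marking} labels some indices ``in'' and some ``out''. Consider a
marking that has positive probability under both $\mu_U$ and $\mu_V$. Let
$\mu$ and $\nu$ be the two conditional laws, with inclusion probabilities
$a_i$ and $b_i$. Then $a_i\le b_i$ for all $i$. To see this, scale the
coordinates marked in by $\tau$, and those marked out by $1/\tau$. The
scaled subspaces are nested, so their leverage scores are ordered. Their
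volume sampling laws tend to $\mu$ and $\nu$ as $\tau\to\infty$.

Start with the empty marking. While $F=\{i:0<b_i<1\}$ is nonempty, do the
following.
\begin{enumerate}
\item If some $i\in F$ has $a_i=b_i$, pick the smallest such $i$.
Otherwise pick $i\in F$ with probability
$\pi_i=c\,b_i(1-b_i)/(b_i-a_i)$, where $c$ normalizes.
\item Mark $i$ in with probability $a_i$, and out otherwise.
\end{enumerate}
The new marking again has positive probability under both laws, and there
are at most $n$ rounds. The law $\mu$ is a martingale by construction. So
is $\nu$. This is clear in a round with $a_i=b_i$. In any other round,
let $T$ be a set with $\nu(T)>0$, and let $t_i=\mathbf 1_{i\in T}$. In
expectation, $\nu(T)$ is multiplied by
\begin{equation}\label{e:mart}
\sum_{i\in F}\pi_i\Big(\frac{a_i}{b_i}\,t_i
+\frac{1-a_i}{1-b_i}\,(1-t_i)\Big)
=1-c\sum_{i\in F}(t_i-b_i)=1 .
\end{equation}
The last equality holds because $t_i=b_i$ outside $F$, and both vectors
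sum to $\dim V$.

When $F$ is empty, $\nu$ is concentrated on one set $T$. Draw $S$ from
the final $\mu$. Then $S\subseteq T$, because $b_i=0$ implies $a_i=0$. By
the martingale property, $S\sim\mu_U$ and $T\sim\mu_V$.

To draw $T$ given $S$, run the procedure and mark each picked index
according to $S$. To draw $S$ given $T$, Bayes' rule says to replace
$\pi_i$ by the $i$th term on the left of \eqref{e:mart}, to mark
according to $T$, and finally to draw $S$ from $\mu$. The numbers $a_i$
and $b_i$ are diagonal entries of determinantal kernels. Conditioning on
one index changes a kernel on the remaining indices by a rank-one update,
which costs $O(n^2)$.
\end{proof}

\subsection{Computing the pooling matrix}

We replace the maximization in Lemma~\ref{l:prior} by projected gradient
ascent \citep{Zin} on simulated samples.

\begin{lemma}\label{l:ogd}
Let $A_1,A_2$ be the left inverses of two independent $p$-augmented
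volume samples, or of two independent volume samples. Let $K$ satisfy the
hypothesis of Lemma~\ref{l:prior}, and let $0<\delta\le1$. In time
polynomial in $n$ and $1/\delta$, and without any responses, one can draw
a random $\Sigma$, independent of $A_1,A_2$, such that
$\E[A_\Sigma^\top A_\Sigma]\preceq\big((1+\delta)K+\delta\big)I$.
\end{lemma}
\begin{proof}
We first show that $\E\|A_j\|_F^2\le nd$. For a volume sample this is
(V2). For an augmented sample, \eqref{e:joint} shows that, given $T$, the
set $S$ is a volume sample of the column span of $W_T^{1/2}X$. Apply the
first part of (V2) to this matrix, and multiply on the right by
$W_T^{1/2}$. This gives $\E[(I_SX)^+\mid T]=Z_T^{-1}X^\top W_T$, so the
bound follows from Jensen's inequality.

Let $\Sigma=\Gamma+\frac\delta nI$ with $\Gamma\in\mathcal D$. By
\eqref{e:G} and Lemma~\ref{l:trace},
\[
\|G_\Sigma\|_F\le\tr G_\Sigma\le\frac n\delta\cdot2\tr H
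\le\frac n\delta\sqrt{\tr C_1\,\tr C_2}.
\]
Since $\E[\tr C_j]\le2nd$, independence gives
$\E\|G_\Sigma\|_F^2\le\Lambda^2$ with $\Lambda=2n^2d/\delta$.

Put $N=\lceil\Lambda^2/\delta^2\rceil$, $\eta=1/(\Lambda\sqrt N)$ and
$\Gamma_1=I/n$. In round $s$, simulate a fresh pair of samples and
compute its gradient $G_s$ at $\Sigma_s=\Gamma_s+\frac\delta nI$. Let
$\Gamma_{s+1}$ be the point of $\mathcal D$ nearest to
$\Gamma_s+\eta G_s$ in the Frobenius norm. Fix a unit vector $u$. The
projection does not increase the distance to $uu^\top$. Expanding the
squared distances and telescoping, with
$\|\Gamma_1-uu^\top\|_F\le1$, gives
\[
\sum_{s=1}^N\big(u^\top G_su-\tr(\Gamma_sG_s)\big)
\le\frac1{2\eta}+\frac\eta2\sum_{s=1}^N\|G_s\|_F^2 .
\]
We have $\E\tr(\Gamma_sG_s)\le\E\tr(\Sigma_sG_s)\le(1+\delta)K$.
Therefore
\[
\frac1N\sum_{s=1}^N\E[u^\top G_su]\le(1+\delta)K+\frac{\Lambda}{\sqrt N}
\le(1+\delta)K+\delta .
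\]
Output $\Sigma_s$ for a uniformly random $s$, and apply \eqref{e:G}.
\end{proof}

For $p=1/2$, the proof of Theorem~\ref{t:pool} gives $K=3$. With
$\delta=1/4$, Lemma~\ref{l:ogd} gives the constant $4$ used in the proof
of Theorem~\ref{t:main}. Together with Lemma~\ref{l:couple}, this proves
the claim about running time.

\section{Conclusions}\label{s:conc}

A bound on the expected inverse Gram matrix is usually read as a
guarantee for random noise. We showed that it becomes a guarantee for
arbitrary responses when the design is drawn twice. Near-optimal designs
can therefore be built from independent volume samples and independent
coin flips, with no global sparsification step. Each of these parts
changes very little under a rank-one update, which is why the cost per
feature matches the offline optimum to first order.

Three questions remain open. We do not know whether the factor
$O(\log^2d)$ in Theorem~\ref{t:plain} can be replaced by a constant. We
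do not know whether ordinary weighted least squares on the union of two
augmented samples already attains a constant factor, which would remove
the need to compute $\Sigma$. Finally, our constant-factor designs need
more than two responses per feature. Can a learner without lookahead
attain the factor $O(1/\delta)$ with only $1+\delta$ responses per
feature?

\end{document}
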